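# Exact Lipschitz modulus and stability of first-order stochastic dominance constraints with linear recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order dominance constraints on the total cost of a two-stage linear program with complete, dual feasible recourse. For arbitrary distributions, we characterize the pseudo-Lipschitz property of the feasible set under ∞-Wasserstein perturbations of the benchmark and compute its exact modulus. All levels of the dominance relation are retained. The criterion involves decisions near the reference point. It reduces to a condition at that point for a class of densities that need not be log-concave, provided the dual vertices are nonzero and the cost has bounded sublevel sets on the support. We also characterize linear growth of the probability functions uniformly on open sets of levels, which extends a sufficient condition of Claus and Schultz. Stability estimates for optimal values and solutions follow.

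**Key words.** Stochastic programming, stochastic dominance, metric regularity, Lipschitz modulus.

**AMS subject classifications.** 90C15, 90C31, 49J53, 60E15.

## 1. Introduction.

A dominance constraint [9] admits a decision only if its random cost compares favorably with a benchmark. The distributions involved are rarely known exactly, so it matters how the feasible set reacts when they change. We study this question for the two-stage cost

$$f(x,z)=c^\top x+\min\{q^\top y: Wy=z-Tx,\ y\ge0\}.$$

The decision $x$ belongs to a nonempty polyhedron $X\subseteq\mathbb R^m$, and $z$ has a Borel distribution $\mu$ on $\mathbb R^s$. Throughout we assume:

**(A1)** $\{Wy:y\ge 0\}=\mathbb R^s$.

**(A2)** $M_D:=\{u:W^\top u\le q\}\ne\emptyset$.

Then $M_D$ is a polytope with distinct vertices $d_1,\dots,d_N$, and duality gives

$$f(x,z)=\max_{i}\,(d_i^\top z+b_i^\top x),\qquad b_i:=c-T^\top d_i. \tag{1.1}$$

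Let $\nu$ be the distribution of the benchmark, and put

$$Q(x,\eta)=\{z:f(x,z)\le\eta\},\qquad G(x,\eta)=\mu[Q(x,\eta)],$$

$$F_\eta(x)=G(x,\eta)-\nu(-\infty,\eta],\qquad F_A=\inf_{\eta\in A}F_\eta .$$

By Fatou's lemma, $F_\eta$ and hence $F_A$ are upper semicontinuous. First-order dominance defines the feasible set

$$C(\mu,\nu)=\{x\in X:F_{\mathbb R}(x)\ge0\}.$$

We say that an upper semicontinuous function $F$ *grows linearly at* $x_0\in X$ if there is $\alpha>0$ such that every $x\in X$ near $x_0$ is a limit of points $\hat x\in X$ with $F(\hat x)>F(x)+\alpha|\hat x-x|$. When $F(x_0)=0$, this is the growth condition of Henrion and Römisch [11], which implies metric regularity.

The closest earlier work is that of Claus and Schultz [6]. Their Theorem 2.5 gives linear growth of a single function $F_\eta$ at a feasible $x_0\in\operatorname{int}X$ under the following assumptions:

- All $d_i$ are nonzero.
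- The support of $\mu$ is compact, and $\mu$ has a density bounded away from zero on it.
- $Q(x_0,\eta)$ has full dimension, and its boundary meets $\operatorname{int}\operatorname{supp}\mu$.
- **(G2)** Some $h$ satisfies $b_i^\top h<0$ for all $i$.

Condition (G2) forces $f(\cdot,z)$ to be unbounded below on $\mathbb R^m$, so it excludes even the newsvendor cost $|z-x|$. Theorem 3.3 of [6] is meant to treat the full constraint for a finitely supported benchmark. However, its hypotheses cannot hold together, and its conclusion fails at every feasible point (Proposition 2.5).

Dentcheva, Henrion and Ruszczyński [7] obtain Lipschitz estimates with the levels restricted to a compact interval. Their sufficient conditions rest on generalized concavity or on differentiability. Qualitative stability of the full constraint is treated in [2, 10], and higher orders in [4, 8]. For general infinite inequality systems, exact moduli are known in the linear and convex cases [3], while the nonconvex theory of [13] assumes uniform differentiability. Neither structure is available here. We know of no earlier characterization of Lipschitz stability for the full nonconvex first-order constraint.

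Our results are as follows.

- Theorem 2.2 characterizes, for every $\mu$, simultaneous linear growth of the $F_\eta$ on an open set of levels. It contains [6, Theorem 2.5].
- Theorem 3.2, the main result, gives the exact Lipschitz modulus of $C(\mu,\cdot)$ in the ∞-Wasserstein distance, for all $\mu$, $\nu$ and all feasible points.
- Theorem 3.3 reduces this formula to a condition at the reference point under the additional assumption (D).
- Theorem 4.1 derives stability estimates for bounded $X$, including perturbations of $\mu$.

We write $B_r(x)$ for closed Euclidean balls, and $\mathcal T_X(x)$ and $\mathcal N_X(x)$ for the tangent and normal cones. Put $H(x)=\mathcal T_X(x)\cap B_1(0)$. Since $X$ is polyhedral, $H(x_0)\subseteq H(x)$ for $x\in X$ near $x_0$. The directional derivative of $f(\cdot,z)$ is $f'(x,z;h)$. We fix $L>0$ with $|b_i|\le L$ for all $i$ and put $\Lambda=\max_i|d_i|$.

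## 2. Necessary and sufficient conditions for local linear growth on a set of levels.

The functions $F_\eta$ may be discontinuous, but their averages over $\eta$ are directionally differentiable. We apply to these averages the decrease principle of nonsmooth analysis [5], in a form that needs no uniformity of the difference quotients.

**Lemma 2.1.** *Let $O\subseteq\mathbb R^m$ be open, let $\alpha>0$, and let $(R_\iota)$ be a family of continuous, directionally differentiable functions. Suppose each $x\in X\cap O$ admits $h\in H(x)$ with $R_\iota'(x;h)\le-\alpha$ for all $\iota$. If $x\in X$ and $B_\tau(x)\subseteq O$, then some $\hat x\in X\cap B_\tau(x)$ satisfies*

$$R_\iota(\hat x)\le R_\iota(x)-\alpha\tau\quad\text{for all }\iota .$$

*Proof.* By compactness of $X\cap B_\tau(x)$, it suffices to prove the conclusion for a finite subfamily and with any $\alpha'\in(0,\alpha)$ in place of $\alpha$. Let $\hat x$ minimize

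$$y\mapsto\max_\iota\,[R_\iota(y)-R_\iota(x)]+\alpha'|y-x|$$

over $X\cap B_\tau(x)$. If $|\hat x-x|<\tau$, a short step in the direction supplied at $\hat x$ would lower this function. Hence $|\hat x-x|=\tau$. The minimum is at most the value $0$ at $x$, which gives the claim. ∎

**Theorem 2.2.** *Let $\mu$ be arbitrary, let $A\subseteq\mathbb R$ and $O\subseteq\mathbb R^m$ be open, and let $\alpha>0$. The following are equivalent.*

*(i) Each $x\in X\cap O$ admits $h\in H(x)$ such that*

$$\int\zeta(f(x,z))\,f'(x,z;h)\,\mu(dz)\le-\alpha$$

*for every continuous probability density $\zeta$ with compact support in $A$.*

*(ii) Whenever $x\in X$ and $B_\tau(x)\subseteq O$, some $\hat x\in X\cap B_\tau(x)$ satisfies $F_\eta(\hat x)\ge F_\eta(x)+\alpha\tau$ for all $\eta\in A$.*

*Proof.* For such $\zeta$ put

$$R_\zeta(x)=-\int\zeta(\eta)G(x,\eta)\,d\eta=-\int\!\!\int_{f(x,z)}^\infty\zeta(\eta)\,d\eta\,\mu(dz). \tag{2.1}$$

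This function is Lipschitz. By dominated convergence, $R_\zeta'(x;h)$ is the integral in (i).

Under (i), Lemma 2.1 gives one point $\hat x$ with $\int\zeta(\eta)[G(\hat x,\eta)-G(x,\eta)]\,d\eta\ge\alpha\tau$ for all $\zeta$. Right continuity in $\eta$ yields (ii).

Under (ii), we have $R_\zeta(\hat x)\le R_\zeta(x)-\alpha\tau$ for all $\zeta$. Since $R_\zeta$ is Lipschitz, any cluster point of $(\hat x-x)/\tau$ as $\tau\downarrow0$ satisfies (i). ∎

**Remark 1.** Suppose all $d_i\ne0$ and $\mu$ has a Borel density $\rho$. Define the facet weights

$$w_i(x,\eta)=\frac1{|d_i|}\int_{Q(x,\eta)\cap\{d_i^\top z+b_i^\top x=\eta\}}\rho\,d\mathcal H^{s-1},\qquad w=\sum_iw_i,$$

where $\mathcal H^{s-1}$ is surface measure. Such integrals are classical in the differentiation of probability functions [16]. Ties in (1.1) occur on a null set. Fubini's theorem, applied on each region where one index is maximal, therefore gives

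$$\int\zeta(f(x,z))\,(t-f'(x,z;h))\,\rho(z)\,dz=\int\zeta(\eta)\sum_iw_i(x,\eta)(t-b_i^\top h)\,d\eta \tag{2.2}$$

for bounded Borel $\zeta$ and all $t,h$. Thus $w(x,\cdot)$ is a density of the cost, and (i) reads

$$\sum_iw_i(x,\eta)\,b_i^\top h\le-\alpha\quad\text{for almost all }\eta\in A.$$

Whereas (G2) moves every facet outward, only the weighted net motion matters.

To recover the result of [6], call $z_0$ a *contact point* for $(x_0,\eta)$ if $f(x_0,z_0)=\eta>\inf_{z\in\mathbb R^s} f(x_0,z)$ and $\mu$ is bounded below by a positive multiple of Lebesgue measure near $z_0$.

**Lemma 2.3.** *Let $Z$ be an open neighborhood of a contact point $z_0$ for $(x_0,\eta)$. There are an open interval $J\ni\eta$ and $\alpha>0$ such that*

$$\int_Z\zeta(f(x,z))\,\mu(dz)\ge\alpha\int_J\zeta$$

*for all $x$ near $x_0$ and all Borel $\zeta\ge0$.*

*Proof.* Shrink $Z$ so that the lower bound on $\mu$ holds there. Choose $z_1$ with $f(x_0,z_1)<\eta$ and put $e=(z_0-z_1)/|z_0-z_1|$. Every index maximal in (1.1) at $(x_0,z_0)$ has $d_i^\top e>0$, and no other index is maximal nearby.

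Fix a small $r>0$. For $x$ near $x_0$ and $y$ in a small disc about $0$ in $e^\perp$, the segment $\{z_0+y+te:|t|\le r\}$ lies in $Z$, and $f(x,\cdot)$ increases along it with slope in $(0,\Lambda]$. After shrinking the disc and the neighborhood of $x_0$, its range on each segment contains a fixed open interval $J\ni\eta$. Integrate first along the segments and then over the disc. ∎

**Corollary 2.4.** *Let $A\ne\emptyset$ be compact, let $x_0\in X$, and let $h\in H(x_0)$ satisfy $b_i^\top h\le0$ for all $i$. Suppose that for each $\eta\in A$ there is a contact point for $(x_0,\eta)$ at which all maximal indices satisfy $b_i^\top h<0$. Then $F_A$ grows linearly at $x_0$.*

*Proof.* We have $f'(x,z;h)\le0$ everywhere. For $x$ near $x_0$ and $z$ near one of the contact points, it is bounded above by a negative constant. Lemma 2.3 and compactness give open intervals $J_1,\dots,J_n$ covering $A$, and $\alpha>0$, such that

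$$\int\zeta(f(x,z))f'(x,z;h)\,\mu(dz)\le-\alpha\int_{J_j}\zeta$$

for all $j$, all $\zeta\ge0$ and all $x$ near $x_0$. Averaging over $j$ gives condition (i) of Theorem 2.2 on $\bigcup_jJ_j$, with constant $\alpha/n$. Now use (ii). ∎

Theorem 2.5 of [6] is a special case with $A=\{\eta\}$. Here we read its density bound as holding Lebesgue almost everywhere on the support, as in Remark 8 there.

For the full constraint, growth in this sense is impossible.

**Proposition 2.5.**

*(a) $F_{\mathbb R}$ grows linearly at no point of $C(\mu,\nu)$. If $\operatorname{supp}\nu=\{a_1<\dots<a_k\}$, the same holds for $F_{\{a_1,\dots,a_k\}}$.*

*(b) For such $\nu$ and feasible $x_0$, the boundary of $Q(x_0,a_k)$ misses $\operatorname{int}\operatorname{supp}\mu$. Hence the hypotheses of [6, Theorem 3.3] are incompatible.*

*(c) If $X$ is bounded and some $d_i\ne0$, then for each $\varepsilon\in(0,1)$ there is $z$ with $C((1-\varepsilon)\mu+\varepsilon\delta_z,\nu)=\emptyset$.*

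*Proof.* (a) Letting $\eta\to\infty$, or taking $\eta=a_k$, shows that both functions are nonpositive. Feasible points therefore maximize them.

(b) Feasibility gives $\operatorname{supp}\mu\subseteq Q(x_0,a_k)$. The cited theorem assumes both feasibility and a nonempty intersection.

(c) Choose $\eta$ with $\nu(-\infty,\eta]>1-\varepsilon$. Take for $z$ a multiple of $d_i$ so large that $f(\cdot,z)>\eta$ on $X$. ∎

## 3. Necessary and sufficient conditions for Lipschitzian behavior over all levels.

By Proposition 2.5(c), moving a small mass far away can destroy feasibility. We therefore use the ∞-Wasserstein distance $\mathrm d_\infty$, the infimum of $\operatorname{ess\,sup}|z-z'|$ over all couplings of two distributions.

For $0<p<1$, let $v_p(x)=\min\{\eta:G(x,\eta)\ge p\}$, and let $\beta(p)$ be the corresponding quantile of $\nu$. Both are nondecreasing and left continuous in $p$, and $v_p$ is $L$-Lipschitz in $x$. For benchmarks with quantile functions $\beta',\beta''$ we have $\mathrm d_\infty(\nu',\nu'')=\sup_p|\beta'(p)-\beta''(p)|$. Moreover,

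$$C(\mu,\nu)=\{x\in X:V(x)\le0\},\qquad V(x):=\sup_{0<p<1}[v_p(x)-\beta(p)].$$

Functionals of this form are studied as risk measures in [1].

Under smoothness assumptions, the derivative of a quantile is a conditional expectation [12]. To dispense with these assumptions, we differentiate integrated quantiles, that is, increments of the absolute Lorenz curve [14]. Put

$$\Gamma_p(x;h)=\min\Big\{\int f'(x,z;h)\chi(z)\,\mu(dz):\ 1_{\{f(x,\cdot)<v_p(x)\}}\le\chi\le1_{\{f(x,\cdot)\le v_p(x)\}},\ \int\chi\,d\mu=p\Big\}.$$

**Lemma 3.1.** *The function $p\mapsto\Gamma_p(x;h)$ is $L|h|$-Lipschitz. Let $\dot v_p(x;h)$ be its derivative, which exists for almost all $p$. For every nondegenerate interval $I=[p_1,p_2]\subset(0,1)$, the average $R_I=|I|^{-1}\int_Iv_p\,dp$ is directionally differentiable, with*

$$R_I'(x;h)=\frac1{|I|}\int_I\dot v_p(x;h)\,dp. \tag{3.1}$$

*Proof.* Write $f(x+\tau h,\cdot)=Y+\tau Z_\tau$ with $Y=f(x,\cdot)$. Then $|Z_\tau|\le L|h|$, and $Z_\tau\to f'(x,\cdot\,;h)$ in $L^2(\mu)$.

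Truncate $Y$ to $[-M,M]$, where $M>|v_{p_1}(x)|+|v_{p_2}(x)|+2$. This changes neither the constraints defining $\Gamma_{p_1}$ and $\Gamma_{p_2}$ nor, for $\tau L|h|\le1$, the quantiles of $Y+\tau Z_\tau$ with orders in $I$. So we may assume that $Y$ is bounded.

By the Neyman–Pearson lemma, the integral over $(0,p)$ of the quantile function of $Y+\tau Z_\tau$ is

$$\Phi(\tau)=\min\Big\{\int(Y+\tau Z_\tau)\chi\,d\mu:0\le\chi\le1,\ \int\chi\,d\mu=p\Big\}.$$

For $p\in\{p_1,p_2\}$, the minimizers at $\tau=0$ are exactly the functions admitted in $\Gamma_p$. Testing with them gives $\limsup_{\tau\downarrow0}(\Phi(\tau)-\Phi(0))/\tau\le\Gamma_p$.

Conversely, let $\chi_\tau$ be a minimizer at $\tau$. The difference quotient is at least $\int Z_\tau\chi_\tau\,d\mu$, and every weak $L^2$ cluster point of $\chi_\tau$ is a minimizer at $0$. Hence the lower limit is at least $\Gamma_p$.

Subtraction gives $|I|R_I'(x;h)=\Gamma_{p_2}-\Gamma_{p_1}$. Since $R_I$ is $L$-Lipschitz, all assertions follow. ∎

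Fix $x_0\in C(\mu,\nu)$. The nearly active probabilities are

$$P_\delta=\{p\in(0,1):v_p(x_0)>\beta(p)-\delta\}.$$

By left continuity, each $p\in P_\delta$ is the right endpoint of a nondegenerate interval contained in $P_\delta$. Define

$$\gamma_\delta(x)=\sup_{h\in H(x)}\operatorname*{ess\,inf}_{p\in P_\delta}\,[-\dot v_p(x;h)],\qquad
\gamma(x_0)=\lim_{\delta\downarrow0}\ \inf_{x\in X\cap B_\delta(x_0)}\gamma_\delta(x). \tag{3.2}$$

An infimum over the empty set is $+\infty$. The expression under the limit is nonnegative and increases as $\delta\downarrow0$.

The mapping $C(\mu,\cdot)$ is *pseudo-Lipschitzian* at $(\nu,x_0)$ with constant $\kappa>0$ if, for some $\varepsilon>0$,

$$\operatorname{dist}(x,C(\mu,\nu''))\le\kappa\,\mathrm d_\infty(\nu',\nu'') \tag{3.3}$$

whenever $\nu',\nu''$ are within distance $\varepsilon$ of $\nu$ and $x\in C(\mu,\nu')\cap B_\varepsilon(x_0)$. Its *Lipschitz modulus* is the infimum of these constants.

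**Theorem 3.2.** *Assume (A1) and (A2). Let $\mu$ and $\nu$ be arbitrary Borel probability measures, and let $x_0\in C(\mu,\nu)$. Then $C(\mu,\cdot)$ is pseudo-Lipschitzian at $(\nu,x_0)$ if and only if $\gamma(x_0)>0$. Its Lipschitz modulus equals $1/\gamma(x_0)$.*

*Proof.* If $V(x_0)<0$, then $\gamma(x_0)=\infty$ and the modulus is $0$. Assume $V(x_0)=0$.

**Step 1:** We lower all nearly active quantiles with a single move.

Let $0<\alpha<\gamma(x_0)$, and choose $\delta$ with $\gamma_\delta>\alpha$ on $X\cap B_\delta(x_0)$. Choose $\varepsilon>0$ so that $r=\varepsilon+2\varepsilon/\alpha$ satisfies $r<\delta$ and $Lr+\varepsilon\le\delta$. Take $x,\nu',\nu''$ as in (3.3) and put $\tau=\mathrm d_\infty(\nu',\nu'')/\alpha$. Then $B_\tau(x)\subseteq B_r(x_0)$.

By (3.1), Lemma 2.1 applies to the family $\{R_I:I\subseteq P_\delta\}$. It gives $\hat x\in X\cap B_\tau(x)$ with $R_I(\hat x)\le R_I(x)-\alpha\tau$ for all these $I$. Shrinking $I$ to its right endpoint yields

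$$v_p(\hat x)\le v_p(x)-\alpha\tau\le\beta'(p)-\mathrm d_\infty(\nu',\nu'')\le\beta''(p)\qquad(p\in P_\delta).$$

For $p\notin P_\delta$,

$$v_p(\hat x)\le\beta(p)-\delta+Lr\le\beta(p)-\varepsilon\le\beta''(p).$$

Thus $\hat x\in C(\mu,\nu'')$, and (3.3) holds with $\kappa=1/\alpha$.

**Step 2:** For the converse, we construct a nearby benchmark for which all of $P_\delta$ is active.

Suppose (3.3) holds with $\kappa$ and $\varepsilon$. Let $(L+2)\delta\le\varepsilon$ and $x\in X\cap B_\delta(x_0)$. The function

$$\beta'(p)=\max\{v_p(x),\ \beta(p)-(L+1)\delta\}$$

is nondecreasing and left continuous, so it is the quantile function of some $\nu'$. Since $v_p(x)\le\beta(p)+L\delta$, we have $\mathrm d_\infty(\nu,\nu')\le(L+1)\delta$. Also $x\in C(\mu,\nu')$, and $\beta'(p)=v_p(x)$ on $P_\delta$.

Apply (3.3) with $\beta''=\beta'-\theta$, where $0<\theta\le\delta$. Feasible sets are closed, so there is $x_\theta\in X$ with

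$$|x_\theta-x|\le\kappa\theta,\qquad v_p(x_\theta)\le v_p(x)-\theta\quad(p\in P_\delta).$$

Let $h\in H(x)$ be a cluster point of $(x_\theta-x)/(\kappa\theta)$ as $\theta\downarrow0$. Each $R_I$ is Lipschitz, so $R_I'(x;h)\le-1/\kappa$ for every $I\subseteq P_\delta$. Shrinking $I$ to its right endpoint gives $\dot v_p(x;h)\le-1/\kappa$ at every $p\in P_\delta$ where the derivative exists. Hence $\gamma_\delta(x)\ge1/\kappa$, and so $\gamma(x_0)\ge1/\kappa$. ∎

Applying the theorem to translates of $\nu$ gives the following. If $\kappa>1/\gamma(x_0)$, then

$$\operatorname{dist}\big(x,\{y\in X:V(y)\le\theta\}\big)\le\kappa\max\{V(x)-\theta,0\} \tag{3.4}$$

for $x\in X$ near $x_0$ and $\theta$ near $0$. If also $V(x_0)=0$, it follows that $-V$ grows linearly at $x_0$.

**Remark 2.** If (G2) holds with $h\in H(x_0)$, then $\gamma(x_0)\ge\min_i(-b_i^\top h)>0$ for all $\mu$ and $\nu$, including discrete ones. The proofs of Theorems 2.2 and 3.2 use only that $f$ is Borel in $z$, and $L$-Lipschitz and directionally differentiable in $x$. They therefore also cover bounded random matrices $T$, and additional integer recourse variables ranging over a finite set.

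**Remark 3.** In the setting of Remark 1, the conditional mean of the marginal cost given $f(x,z)=\eta$ is

$$\bar b(x,\eta)=\frac{\sum_iw_i(x,\eta)\,b_i}{w(x,\eta)}.$$

By (2.2), $\dot v_p(x;h)=\bar b(x,v_p(x))^\top h$ for almost all $p$. Let $K_\delta(x)$ be the essential range of $p\mapsto\bar b(x,v_p(x))$ on $P_\delta$. For nonempty compact convex $\mathcal K$, the minimax theorem gives

$$\max_{h\in H(x)}\min_{b\in\mathcal K}(-b^\top h)=\operatorname{dist}(0,\mathcal K+\mathcal N_X(x)). \tag{3.5}$$

Hence $\gamma_\delta(x)=\operatorname{dist}(0,\operatorname{conv}K_\delta(x)+\mathcal N_X(x))$. By comparison, (G2) says that $0$ lies outside the larger set $\operatorname{conv}\{b_1,\dots,b_N\}$.

**Example 1.** Let $X=\mathbb R$ and $f(x,z)=cx+|z-x|$ with $|c|<1$, so that (G2) fails. Let $\rho=e^\psi$ with $\psi$ uniformly continuous, and let $\nu$ be the distribution of $f(x_0,z)$. Every level is then active. For $r=\eta-cx>0$,

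$$\bar b(x,\eta)=c+\frac{\rho(x-r)-\rho(x+r)}{\rho(x-r)+\rho(x+r)}.$$

These values fill an interval and depend continuously on $x$, uniformly in $r$. Therefore

$$\gamma(x_0)=\inf_{r>0}\Big|c+\tanh\frac{\psi(x_0-r)-\psi(x_0+r)}2\Big|.$$

**Example 2.** Take the same cost with $c=0$ and $x_0=0$. Let $\mu$ be uniform on $[-2,-1]\cup[1,2]$ and $\nu$ uniform on $[1,3]$, so $\beta(p)=1+2p$. For $|x|\le1/4$ we have $1-|x|\le v_p(x)\le1-|x|+2p$, and hence $V(x)=-|x|$. Thus $-V$ grows linearly at $0$. Yet $\bar b(0,\cdot)=0$ by symmetry, so $\gamma(0)=0$.

The next assumption rules out the behavior in Example 2.

**(D)** All $d_i$ are nonzero, and $\mu$ has a density

$$\rho=1_\Omega\sum_{j=1}^J\exp(\psi_j-U_j),$$

where $\Omega$ is open and convex, each $U_j:\Omega\to\mathbb R$ is convex, and each $\psi_j:\mathbb R^s\to\mathbb R$ is uniformly continuous. With $S=\operatorname{cl}\Omega$, the sets $\{z\in S:\max_id_i^\top z\le r\}$ are bounded for all $r$.

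For nonzero $d_i$, this covers every positive continuous density on a convex body. If $0\in\operatorname{int}M_D$, for instance if all recourse costs are positive, it also covers all log-concave densities and all finite mixtures of nondegenerate normal and Student distributions.

Under (D), put $v_0(x)=\min_{z\in S}f(x,z)$. For bounded $S$, put $v_1(x)=\max_{z\in S}f(x,z)$. Define $\beta(0)$ and $\beta(1)$ as one-sided limits. The Fréchet subdifferential $\hat\partial V(x_0)$ consists of all $b$ with $V(x)\ge V(x_0)+b^\top(x-x_0)-o(|x-x_0|)$.

**Theorem 3.3.** *Assume (A1), (A2) and (D), and let $x_0\in X$ satisfy $V(x_0)=0$. Then*

$$\gamma(x_0)=\operatorname{dist}\big(0,\hat\partial V(x_0)+\mathcal N_X(x_0)\big)=\limsup_{X\setminus\{x_0\}\ni x\to x_0}\frac{\max\{-V(x),0\}}{|x-x_0|}, \tag{3.6}$$

*where the last term is $0$ if $X=\{x_0\}$. In particular, $C(\mu,\cdot)$ is pseudo-Lipschitzian at $(\nu,x_0)$ if and only if $-V$ grows linearly at $x_0$.*

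*If $S$ is bounded, then $\hat\partial V(x_0)$ may be replaced in (3.6) by the closed convex hull of*

$$\bigcup_{p\in P_0}\hat\partial v_p(x_0),\qquad P_0=\{p\in[0,1]:v_p(x_0)=\beta(p)\}.$$

*Proof.* The difficulty is to control the quantiles uniformly as $p$ tends to $0$ or $1$.

**Step 1:** We reduce the theorem to a subgradient inequality.

Let $\mathcal L$ be the set of limits of sequences $b^n\in K_{\delta_n}(x_n)$ with $x_n\to x_0$ and $\delta_n\downarrow0$. It is nonempty. Steps 2–5 show that each $b\in\mathcal L$ admits a sequence $p_n\in(0,1)$ with $v_{p_n}(x_0)-\beta(p_n)\to0$ and

$$\liminf_{n}\,[v_{p_n}(x)-v_{p_n}(x_0)]\ge b^\top(x-x_0)-o(|x-x_0|). \tag{3.7}$$

Since $V\ge v_{p_n}-\beta(p_n)$, this gives $\mathcal L\subseteq\hat\partial V(x_0)$.

Let $\mathcal K$ be any closed convex set with $\mathcal L\subseteq\mathcal K\subseteq\hat\partial V(x_0)$. It is compact because $V$ is Lipschitz. Put $\gamma_*=\operatorname{dist}(0,\mathcal K+\mathcal N_X(x_0))$, and let $\gamma^*$ be the last term of (3.6). We show that $\gamma_*\le\gamma(x_0)\le\gamma^*\le\gamma_*$.

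- By (3.5), some $h\in H(x_0)$ satisfies $b^\top h\le-\gamma_*$ on $\mathcal L$. Given $\varepsilon>0$, for small $\delta$ we then have $b^\top h\le-\gamma_*+\varepsilon$ on $K_\delta(x)$ and $h\in H(x)$, for all $x\in X\cap B_\delta(x_0)$. Hence $\gamma_*\le\gamma(x_0)$.
- If $\gamma(x_0)>0$, use (3.4) with $x=x_0$ and $\theta\uparrow0$. This gives $\gamma(x_0)\le\gamma^*$.
- Choose $b\in\mathcal K$ and $n\in\mathcal N_X(x_0)$ with $|b+n|=\gamma_*$. For $x\in X$ we have $V(x)\ge(b+n)^\top(x-x_0)-o(|x-x_0|)$. Hence $\gamma^*\le\gamma_*$.

This proves (3.6). The equivalence with growth follows from (3.4) and (3.6).

If $S$ is bounded, the distribution of the cost has the interval $f(x,S)$ as its support. So $v_p(x)$ is continuous in $p\in[0,1]$. Pass to a subsequence with $p_n\to p$. Lower semicontinuity of $\beta$ gives $p\in P_0$, and (3.7) gives $b\in\hat\partial v_p(x_0)$. Conversely, $V\ge v_p-v_p(x_0)$ for $p\in P_0$, so $\hat\partial v_p(x_0)\subseteq\hat\partial V(x_0)$. The stated convex hull is therefore an admissible $\mathcal K$.

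**Step 2:** We approximate $\rho$ by mixtures of log-concave functions.

Write $\xi=(x,\eta)$, $u=(h,t)$ and $\|u\|=L|h|+|t|$. Put

$$\ell_\xi(u)=\sum_iw_i(\xi)(t-b_i^\top h),\qquad\text{so that}\quad|\ell_\xi(u)|\le w(\xi)\|u\|.$$

Subtracting an affine minorant of $U_j$ from both $U_j$ and $\psi_j$, we may assume $U_j\ge0$. For $\lambda\in\mathbb N$ and $y\in\mathbb R^s$, define

$$\sigma_{j,y}(z)=1_\Omega(z)e^{-U_j(z)-\lambda|z-y|},\qquad
\tilde\rho=\frac{\sum_j\int e^{\psi_j(y)}\sigma_{j,y}\,dy}{\int e^{-\lambda|y|}\,dy}.$$

A tilde or a superscript $\sigma$ on $G$, $w$, $\ell$ means that $\rho$ is replaced by $\tilde\rho$ or by $\sigma=\sigma_{j,y}$.

The modulus of continuity of $\psi_j$ grows at most linearly. By dominated convergence, $\tilde\rho/\rho\to1$ uniformly on $\Omega$ as $\lambda\to\infty$. Given $\varepsilon\in(0,1/2)$, we choose $\lambda$ with $|\rho-\tilde\rho|\le\varepsilon\tilde\rho$. Then

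$$\tilde w\le2w,\qquad|\ell_\xi(u)-\tilde\ell_\xi(u)|\le\varepsilon\,\tilde w(\xi)\|u\|. \tag{3.8}$$

Prékopa's theorem [15] states that marginals of log-concave functions are log-concave. Since $f$ is jointly convex, each $G^\sigma$ is log-concave. On the open set $\{\eta>v_0(x)\}$ it is positive, hence locally Lipschitz and directionally differentiable.

Fix $x$ and a continuous $\zeta$ with compact support in $(v_0(x),\infty)$. Differentiate $\int\zeta(\eta)G^\sigma(x+\tau h,\eta+\tau t)\,d\eta$ at $\tau=0+$, once under the integral and once as in (2.1). By (2.2), we obtain for almost all $\eta>v_0(x)$ that

$$(G^\sigma)'(\xi;u)=\ell^\sigma_\xi(u)\quad\text{for all }u. \tag{3.9}$$

One first takes rational $u$ and then uses continuity in $u$.

Call $\xi$ *good* if $\eta>v_0(x)$, $0<w(\xi)<\infty$, and (3.9) holds for all $\lambda$, all $j$ and almost all $y$. By Fubini's theorem, for each $x$ the point $(x,v_p(x))$ is good for almost all $p$. Thus every $b\in\mathcal L$ is the limit of $\bar b(\xi_n)$ along good points $\xi_n=(x_n,\eta_n)$ with

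$$x_n\to x_0,\qquad\eta_n=v_{p_n}(x_n),\qquad v_{p_n}(x_0)-\beta(p_n)\to0.$$

Passing to a subsequence, either $\eta_n\to v_0(x_0)$ or $\inf_n\eta_n>v_0(x_0)$.

**Step 3:** A homothety gives an estimate that is uniform in $y$.

Let $z^*\in\Omega$, $x^*\in\mathbb R^m$ and $\xi^*=(x^*,f(x^*,z^*))$. Put $r_n=\max\{|z-z^*|:z\in S\cap Q(\xi_n)\}$. For $0<\theta<1$, the map $z\mapsto z+\theta(z^*-z)$ sends $\Omega\cap Q(\xi_n)$ into $\Omega\cap Q(\xi_n+\theta(\xi^*-\xi_n))$. It raises $U_j$ by at most $\theta U_j(z^*)$ and $|z-y|$ by at most $\theta r_n$. Hence

$$G^\sigma(\xi_n+\theta(\xi^*-\xi_n))\ge(1-\theta)^se^{-\theta(U_j(z^*)+\lambda r_n)}G^\sigma(\xi_n).$$

Letting $\theta\downarrow0$ and using (3.9), we obtain for almost all $y$

$$\ell^\sigma_{\xi_n}(\xi_n-\xi^*)\le\big(s+U_j(z^*)+\lambda r_n\big)\,G^\sigma(\xi_n). \tag{3.10}$$

**Step 4:** We prove (3.7) when $\eta_n\to v_0(x_0)$.

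By (D), the sets $S\cap Q(\xi_n)$ are uniformly bounded. Fix $\varepsilon$ and $\lambda$, and choose $y$ for which (3.9) holds for all $j$ at all $\xi_n$. Level sets of $f(x_0,\cdot)$ are null, so $G^\sigma(\xi_n)\to0$. Log-concavity gives

$$\frac{w^\sigma(\xi_n)}{G^\sigma(\xi_n)}\ge\log\frac{G^\sigma(x_n,\eta_n+1)}{G^\sigma(\xi_n)}\longrightarrow\infty .$$

On bounded sets, $\tilde\rho$ lies between two positive multiples of $\sum_j\sigma_{j,y}$. Therefore $\tilde G(\xi_n)/\tilde w(\xi_n)\to0$.

Integrate (3.10) over the mixture, apply (3.8), and divide by $w(\xi_n)$. This gives

$$\eta_n-f(x^*,z^*)-\bar b(\xi_n)^\top(x_n-x^*)\le2\varepsilon\|\xi_n-\xi^*\|+o(1).$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$. Taking the infimum of $f(x^*,z^*)$ over $z^*\in\Omega$, we get

$$v_0(x^*)\ge v_0(x_0)+b^\top(x^*-x_0)\quad\text{for all }x^*.$$

Since $v_{p_n}\ge v_0$ and $v_{p_n}(x_0)\to v_0(x_0)$, inequality (3.7) follows.

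**Step 5:** We prove (3.7) when $\inf_n\eta_n>v_0(x_0)$. The levels $\eta_n$ may be unbounded.

Choose $z^*\in\Omega$ and $t_*>0$ such that $t_n:=\eta_n-f(x_n,z^*)\ge t_*$ for large $n$. The homothety with center $z^*$ and ratio $t_*/t_n$ maps $S\cap Q(\xi_n)$ into $S\cap Q(x_n,f(x_n,z^*)+t_*)$. The latter sets are uniformly bounded, so $r_n/t_n$ is bounded.

Fix $\varepsilon$ and $\lambda$. Inequality (3.10) with $x^*=x_n$ now gives

$$w^\sigma(\xi_n)\le K\,G^\sigma(\xi_n),$$

with $K$ independent of $j$, of almost every $y$, and of large $n$. Let $\|u\|\le\varepsilon/K$. Log-concavity and the bound $e^r\le1+r+r^2$ for $|r|\le1$ give

$$G^\sigma(\xi_n+u)\le G^\sigma(\xi_n)\exp\frac{\ell^\sigma_{\xi_n}(u)}{G^\sigma(\xi_n)}\le G^\sigma(\xi_n)+\ell^\sigma_{\xi_n}(u)+\varepsilon\,w^\sigma(\xi_n)\|u\|.$$

The resulting inequality is linear in $\sigma$, so it can be integrated over the mixture:

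$$\tilde G(\xi_n+u)-\tilde G(\xi_n)\le\tilde\ell_{\xi_n}(u)+\varepsilon\,\tilde w(\xi_n)\|u\|. \tag{3.11}$$

Let $E=Q(\xi_n+u)\setminus Q(\xi_n)$. Since $Q(\xi_n+u)\subseteq Q(x_n,\eta_n+\|u\|)$, applying (3.11) to $(0,\|u\|)$ gives $\int_E\tilde\rho\le2\tilde w(\xi_n)\|u\|$. Using $|\rho-\tilde\rho|\le\varepsilon\tilde\rho$, (3.11) and (3.8) in turn,

$$\begin{aligned}
G(\xi_n+u)-G(\xi_n)&\le(1-\varepsilon)[\tilde G(\xi_n+u)-\tilde G(\xi_n)]+2\varepsilon\int_E\tilde\rho\\
&\le(1-\varepsilon)\tilde\ell_{\xi_n}(u)+5\varepsilon\,\tilde w(\xi_n)\|u\|\\
&\le\ell_{\xi_n}(u)+14\varepsilon\,w(\xi_n)\|u\|.
\end{aligned}$$

Take $u=(x-x_n,\ v_{p_n}(x)-\eta_n)$, so that $\|u\|\le2L|x-x_n|$. The cost has no atoms, so the left side is $p_n-p_n=0$. Dividing by $w(\xi_n)$ yields

$$v_{p_n}(x)-\eta_n\ge\bar b(\xi_n)^\top(x-x_n)-28L\varepsilon|x-x_n|\qquad\text{for }|x-x_n|\le\frac{\varepsilon}{2LK}.$$

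The radius does not depend on $n$, and $\eta_n-v_{p_n}(x_0)\to0$. As $\varepsilon$ was arbitrary, (3.7) follows. ∎

## 4. Implications.

We now perturb $\mu$ as well. For these perturbations we prove sufficiency of the criterion only. Let $\varphi(\mu,\nu)$ and $\Psi(\mu,\nu)$ be the optimal value and the solution set of

$$\min\{g(x):x\in C(\mu,\nu)\}.$$

We also use the discrepancy $\operatorname{dist}_{\mathcal B}(\mu,\mu')=\sup_{x\in X,\,\eta}|\mu[Q(x,\eta)]-\mu'[Q(x,\eta)]|$.

**Theorem 4.1.** *Assume (A1) and (A2). Let $X$ be bounded, $g$ Lipschitz on $X$, and $C(\mu,\nu)\ne\emptyset$. Suppose $\gamma(x_0)>0$ for every $x_0\in\Psi:=\Psi(\mu,\nu)$. Consider either of the following settings.*

*(a) The measures $\mu',\nu'$ are arbitrary, and $e=\mathrm d_\infty(\mu,\mu')+\mathrm d_\infty(\nu,\nu')$.*

*(b) The benchmark $\nu'=\nu$ has support $\{a_1<\dots<a_k\}$, and $\mu,\mu'$ have compact supports. Each pair $(x_0,a_j)$ with $x_0\in\Psi$ and $j<k$ has a contact point for $\mu$, and*

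$$e=\operatorname{dist}_{\mathcal B}(\mu,\mu')+\max_i\Big|\max_{z\in\operatorname{supp}\mu}d_i^\top z-\max_{z\in\operatorname{supp}\mu'}d_i^\top z\Big|.$$

*Then there are $K,\bar e>0$ such that $e\le\bar e$ implies $\Psi(\mu',\nu')\ne\emptyset$ and*

$$|\varphi(\mu',\nu')-\varphi(\mu,\nu)|\le Ke.$$

*Moreover, $\sup_{x'\in\Psi(\mu',\nu')}\operatorname{dist}(x',\Psi)\to0$ as $e\to0$. This supremum is $O(\sqrt e)$ if $g(x)\ge\varphi(\mu,\nu)+\alpha\operatorname{dist}(x,\Psi)^2$ on $C(\mu,\nu)$ for some $\alpha>0$.*

*Proof.* For each $x_0\in\Psi$ there is $K_0$ such that, for $x\in X$ near $x_0$ and small $e$,

$$V(x)\le-K_0e\ \Longrightarrow\ x\in C(\mu',\nu')\ \Longrightarrow\ V(x)\le K_0e. \tag{4.1}$$

In (a), this holds on all of $X$ with $K_0=\Lambda+1$, because $f(x,\cdot)$ is $\Lambda$-Lipschitz. In (b), the inequality $V(x)\le\theta$ is equivalent to

$$G(x,a_j+\theta)\ge\nu(-\infty,a_j]\quad(j<k),\qquad\max_{z\in\operatorname{supp}\mu}f(x,z)\le a_k+\theta .$$

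Replacing $\mu$ by $\mu'$ changes each left side by at most $e$. By Lemma 2.3, $G(x,\cdot)$ increases at least at a fixed positive rate near each $a_j$ with $j<k$. This proves (4.1).

By (3.4) and (4.1), the compact set $C(\mu',\nu')$ contains a point within $O(e)$ of a fixed $x_0\in\Psi$. Hence perturbed solutions exist, and $\varphi(\mu',\nu')\le\varphi(\mu,\nu)+O(e)$.

As $e\to0$, cluster points of perturbed solutions belong to $C(\mu,\nu)$. In (a) this follows from the global form of (4.1), and in (b) from upper semicontinuity of $G(\cdot,\eta)$. By the upper bound just proved, these cluster points belong to $\Psi$.

Cover the compact set $\Psi$ by finitely many open neighborhoods on which (3.4) and (4.1) hold. For small $e$, each $x'\in\Psi(\mu',\nu')$ lies in one of them. It is therefore within $O(e)$ of some $x\in C(\mu,\nu)$, and

$$\varphi(\mu,\nu)\le g(x)\le\varphi(\mu',\nu')+O(e)\le\varphi(\mu,\nu)+O(e).$$

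This gives the estimate for the optimal values. Under quadratic growth it also gives $\operatorname{dist}(x,\Psi)=O(\sqrt e)$, and hence the same bound for $x'$. ∎

**Remark 4.** The passage from a regularity estimate to optimal values follows the scheme of [11]. If $\mu$ and $\mu'$ have the same support, part (b) is a Lipschitz estimate in the discrepancy alone for the full dominance constraint, which is the kind of conclusion sought in [6]. Proposition 2.5(c) shows that the support term cannot be omitted in general.

## References

[1] V. Bignozzi, M. Burzoni and C. Munari, *Risk measures based on benchmark loss distributions*, J. Risk Insur. 87 (2020), pp. 437–475.

[2] J. Burtscheidt and M. Claus, *Bilevel optimization under uncertainty*, arXiv:1907.04663.

[3] M. J. Cánovas, M. A. López, B. S. Mordukhovich and J. Parra, *Quantitative stability of linear infinite inequality systems under block perturbations with applications to convex systems*, arXiv:1102.2032.

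[4] Z. Chen and J. Jiang, *Stability analysis of optimization problems with kth order stochastic and distributionally robust dominance constraints induced by full random recourse*, SIAM J. Optim. 28 (2018), pp. 1396–1419.

[5] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[6] M. Claus and R. Schultz, *Lipschitzian properties and stability of a class of first-order stochastic dominance constraints*, SIAM J. Optim. 25 (2015), pp. 396–415. Statements and their numbers are cited from the preprint version.

[7] D. Dentcheva, R. Henrion and A. Ruszczyński, *Stability and sensitivity of optimization problems with first order stochastic dominance constraints*, SIAM J. Optim. 18 (2007), pp. 322–337.

[8] D. Dentcheva and W. Römisch, *Stability and sensitivity of stochastic dominance constrained optimization models*, SIAM J. Optim. 23 (2013), pp. 1672–1688.

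[9] D. Dentcheva and A. Ruszczyński, *Optimization with stochastic dominance constraints*, SIAM J. Optim. 14 (2003), pp. 548–566.

[10] R. Gollmer, F. Neise and R. Schultz, *Stochastic programs with first-order dominance constraints induced by mixed-integer linear recourse*, SIAM J. Optim. 19 (2008), pp. 552–571.

[11] R. Henrion and W. Römisch, *Metric regularity and quantitative stability in stochastic programs with probabilistic constraints*, Math. Program. 84 (1999), pp. 55–88.

[12] L. J. Hong, *Estimating quantile sensitivities*, Oper. Res. 57 (2009), pp. 118–130.

[13] B. S. Mordukhovich and T. T. A. Nghia, *Constraint qualifications and optimality conditions for nonconvex semi-infinite and infinite programs*, arXiv:1103.3862.

[14] W. Ogryczak and A. Ruszczyński, *Dual stochastic dominance and related mean-risk models*, SIAM J. Optim. 13 (2002), pp. 60–78.

[15] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973), pp. 335–343.

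[16] S. Uryasev, *Derivatives of probability functions and some applications*, Ann. Oper. Res. 56 (1995), pp. 287–311.
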